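# Minimax Rates for Instrumented Difference-in-Differences Policy Learning without a Covariate Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Cui (2023) learn a linear treatment policy in an instrumented difference-in-differences (DiD) design. Their main theorem gives an $n^{-1/3}$ rate for its coefficients when every nuisance function is estimated faster than $n^{-1/4}$. With $p$ covariates, this requires Hölder smoothness above $p/2$. In this article, we determine the optimal exponent at every smoothness level. Suppose that the nuisance functions have average smoothness $s>0$ and the value function has smoothness $\gamma+1\ge2$. We construct an estimator with coefficient error $O(n^{-\kappa})$ and regret $O(n^{-2\kappa})$, where

$$\kappa=\min\left\{\frac{\gamma}{2\gamma+1},\ \frac{2s}{p},\ \frac{2s\gamma}{2s+(p-1)\gamma}\right\}.$$

The covariates need only be bounded and satisfy a margin condition. We prove lower bounds that match up to a constant in the first regime and up to a power of $\log n$ in the other two. In particular, for $\gamma=1$ the cube-root rate is attainable if and only if $s\ge\max\{p/6,(p-1)/4\}$. The results extend to panel data.

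## 1 Introduction

Policy learning uses data to decide who should be treated. Most of its theory assumes that all confounders are measured (Kitagawa and Tetenov, 2018; Luedtke and Chambaz, 2020; Athey and Wager, 2021). The instrumented DiD design of Ye et al. (2023) allows unmeasured confounding by using a variable that shifts the trend in treatment. Zhao and Cui (2023) maximize a cross-fitted multiply robust criterion over linear policies in this design. Their Theorem 6 states an $n^{-1/3}$ rate for the coefficients, regret $o_p(n^{-1/2})$, and asymptotic normality of the estimated optimal value. It assumes nuisance errors of order $o_p(n^{-1/4})$.

Later work retains conditions of this kind. Kundu et al. (2026) treat recurrent events when products of nuisance errors are $o_p(n^{-1/2})$. Under unconfoundedness, Cheng and Yang (2024) obtain a limit law of the type of Kim and Pollard (1990), assuming a differentiable covariate density and uniform nuisance errors $o_p(n^{-1/3})$. In Hölder models, all these conditions require average smoothness above $p/2$.

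Smoothing is known to improve on the cube-root rate in regression models and randomized trials (Horowitz, 1992, 1993; Wu and Wang, 2021). Chen and Gao (2025) show that $n^{-\gamma/(2\gamma+1)}$ is optimal for hypersurface integrals of a $\gamma$-smooth regression, with a density bounded away from zero. We call this the oracle rate.

Rough nuisance functions can be handled by higher-order influence functions (Robins et al., 2008, 2009; Liu et al., 2017). These have been applied to dose-response curves, conditional effects and their level sets (Bonvini and Kennedy, 2022; Kennedy et al., 2024; Bonvini et al., 2023), under conditions on the covariate density or on Gram matrices. Aronow and Lopatto (2026) and Hou and Li (2026) show, for variances and pointwise conditional effects, that a rough covariate density changes minimax rates. To our knowledge, the optimal rate for a linear policy with rough nuisance functions has not been determined, even without unmeasured confounding.

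We make three contributions. First, we attain the rate $n^{-\kappa}$ for every $s>0$, with no logarithmic loss and no assumption that the covariates have a density. Second, we prove that $\kappa$ cannot be increased, which gives the exact smoothness needed for the oracle rate. The third term in $\kappa$ arises because the margin condition allows the subjects near the decision boundary to be isolated from the rest of the sample. Third, we carry both bounds over to panel data. To complete the comparison with Zhao and Cui's theorem, we also recover its normal limit above the familiar threshold $s>p/4$.

Several tools are borrowed. Estimating Taylor terms by products of independent factors is the principle of higher-order influence functions. Polynomial bias correction for matching appears in Holzmann and Meister (2024), and we control our weights with the barycentric spanners of Awerbuch and Kleinberg (2008). The lower bound uses mixtures as in Robins et al. (2009), with moment matching under a rough design as in Aronow and Lopatto (2026). The additional difficulty here is that the value function must stay smooth while the design is rough.

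Sections 2 and 3 give the framework and identification. Section 4 constructs the estimators, and Section 5 states the results. Section 6 treats panel data, and Section 7 discusses limitations. All proofs are in the Supplementary Material.

## 2 Statistical framework

We observe $n$ independent copies of $O=(X,A,Y,T,Z)$. The covariate $X$ lies in $\mathcal X=[-1,1]^p$, with $p\ge2$. The treatment $A$, period $T$ and instrument $Z$ are binary, and $Y$ is the outcome. Write $A_t(z)$ and $Y_t(a)$ for potential treatments and outcomes, and $\tau(x)=E[Y_1(1)-Y_1(0)\mid X=x]$.

A linear policy determines its coefficients only up to scale, so we fix the coefficient of $x_1$. With $\tilde x=(1,x_2,\dots,x_p)$, let

$$d(x;\eta)=I\{x_1>\eta^\top\tilde x\},\qquad M(\eta)=E[\tau(X)d(X;\eta)],\qquad \eta\in\mathbb H=[-1,1]^p.$$

Larger boxes change only constants. Let $\eta^*$ maximize $M$. The regret of $\eta$ is $M(\eta^*)-M(\eta)$. The best unrestricted policy need not be linear.

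We write $\|\cdot\|$ for the maximum norm and $\|V\|_k=(E|V|^k)^{1/k}$. A function belongs to $\mathcal H(a,L)$ if its derivatives up to order $k=\lceil a\rceil-1$ are bounded by $L$, and those of order $k$ are $(a-k)$-Hölder with constant $L$.

## 3 Instrumented difference-in-differences

Let $\pi(t,z,x)=\Pr(T=t,Z=z\mid X=x)$. For $V\in\{A,Y\}$, let

$$\mu_V(t,z,x)=E[V\mid T=t,Z=z,X=x],\qquad \delta_V(x)=\sum_{t,z}(2t-1)(2z-1)\mu_V(t,z,x).$$

**Assumption 1** (Identification).

- (i) $A=A_T(Z)$ and $Y=Y_T(A)$.
- (ii) $\pi$ is bounded away from zero, and $\delta_A\ne0$.
- (iii) Given $(X,Z)$, $T$ is independent of the potential treatments and outcomes.
- (iv) $E[Y_0(1)-Y_0(0)\mid X]=\tau(X)$.
- (v) $Z\perp\{A_t(1),A_t(0),Y_t(1)-Y_t(0),Y_1(0)-Y_0(0):t=0,1\}\mid X$.
- (vi) $\operatorname{Cov}\{A_t(1)-A_t(0),Y_t(1)-Y_t(0)\mid X\}=0$ for $t=0,1$.

These are Assumptions 1–7 of Zhao and Cui. They imply $\tau=\delta_Y/\delta_A$ (Ye et al., 2023; Zhao and Cui, 2023, proof of Theorem 1).

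Collect the values of $\pi,\mu_A,\mu_Y$ at $x$ in a vector $\nu(x)\in\mathbb R^{12}$. The multiply robust score of Ye et al. is

$$\Delta(O;\nu)=\frac{\delta_Y}{\delta_A}+\frac{(2T-1)(2Z-1)}{\pi(T,Z)\delta_A}\left\{Y-\mu_Y(T,Z)-\frac{\delta_Y}{\delta_A}\big(A-\mu_A(T,Z)\big)\right\}.$$

We abbreviate $\Delta(O)=\Delta(O;\nu(X))$. To make the score smooth on all of $\mathbb R^{12}$, we replace each reciprocal $1/u$ by a fixed smooth function that equals $1/u$ for $|u|\ge1/(2L)$.

## 4 Higher-order estimators

The construction uses integers $k_0,J,K,j_n$, specified in Section 5. Ties are resolved by fixed measurable rules. For a slab

$$S=S(\eta,h)=\{x\in\mathcal X:|x_1-\eta^\top\tilde x|\le ph\}$$

and a function $\varphi$ with $|\varphi|\le I_S$, we first estimate $\Psi(\varphi)=E[\varphi(X)\tau(X)]$.

**Pilot.** Partition $\mathcal X$ into congruent cubes, of order $n^{1/8}$ in number. Using the first $\lfloor n/2\rfloor$ observations, estimate $\nu$ by sample frequencies and means within cubes, with $0/0=0$. Call the result $\hat\nu$.

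**Roles.** Give each of the other $n_1=\lceil n/2\rceil$ observations an independent uniform role in $\{0,\dots,2J\}$, and retain those with $X_i\in S$. Observations with role $0$ are *targets*, and the others are *donors*. For each $l=1,\dots,J$, role $l$ forms one donor pool, and role $J+l$ is divided by $(T,Z)$ into four pools.

**Blocks.** Order the retained observations so that those in any dyadic subcube of $\mathcal X$ are consecutive. A depth-first traversal of the dyadic cubes does this. The blocks at level $k$ are the successive runs of $2^k$ observations, the last possibly shorter. Stop at the first level with a single block.

Let $q$ be the dimension of the polynomials of degree at most $k_0$. A block $B$ *serves* $i\in B$ if each of the $5J$ pools admits weights $w_j$, supported on its members in $B$, such that

$$\sum_j|w_j|\le q,\qquad \sum_jw_jQ(X_j)=Q(X_i)\quad\text{for all polynomials $Q$ of degree at most }k_0. \tag{1}$$

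This is a linear feasibility problem. Assign each target $i$ to the lowest-level block that serves it.

Define $\xi_{il}\in\mathbb R^{12}$ by applying the resulting weights to the indicators of $(T,Z)$ in the pool with role $l$, and to $A$ and $Y$ in the four pools with role $J+l$. If no block serves $i$, set $\xi_{il}=0$. Each $\xi_{il}$ is a bounded, noisy estimate of $\nu(X_i)$.

**Correction.** Define

$$\Pi(o,\nu_0;\xi_1,\dots,\xi_J)=\sum_{I\subset\{1,\dots,J\}}\frac{(J-|I|)!}{J!}\,\nabla_\nu^{|I|}\Delta(o;\nu_0)[\xi_l-\nu_0:l\in I]. \tag{2}$$

This is the *polar form* of the degree-$J$ Taylor polynomial of $\Delta(o;\cdot)$ at $\nu_0$. That is, it is the unique symmetric function, affine in each $\xi_l$, that equals this polynomial when all $\xi_l$ coincide. Set

$$\hat\Delta_i=\Pi(O_i,\hat\nu(X_i);\xi_{i1},\dots,\xi_{iJ}),\qquad \hat\Psi_S(\varphi)=\frac{2J+1}{n_1}\sum_{i\text{ target}}\varphi(X_i)\hat\Delta_i.$$

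**Policy search.** Let $h_j=2^{-j}$, $\mathcal L_j=(h_j/K)\mathbb Z^p\cap\mathbb H$ and $\eta^{(0)}=0$. On the box $\mathbb H_j=\{\eta\in\mathbb H:\|\eta-\eta^{(j)}\|\le h_j\}$, define

$$\hat M_j(\eta)=\hat\Psi_{S(\eta^{(j)},h_j)}\big(d(\cdot;\eta)-d(\cdot;\eta^{(j)})\big).$$

For $j<j_n$, let $\eta^{(j+1)}$ maximize $\hat M_j$ over the grid $\mathcal L_j\cap\mathbb H_j$. At $j=j_n$, interpolate $\hat M_j$ on this grid by a tensor-product polynomial $\hat Q$. The estimator $\hat\eta$ maximizes $\hat Q$ over $\mathbb H_{j_n}$.

## 5 Asymptotic analysis of policy learning

Fix $\alpha,\beta>0$, $\gamma\ge1$ and $L>4$, and put $s=(\alpha+\beta)/2$.

**Condition 1.**

- (i) $|Y|\le L$, $\pi\ge1/L$ and $|\delta_A|\ge1/L$.
- (ii) $\|\eta^*\|\le1-1/L$, and $M(\eta^*)-M(\eta)\ge\|\eta-\eta^*\|^2/L$ on $\mathbb H$.
- (iii) $M\in\mathcal H(\gamma+1,L)$ on $\{\|\eta-\eta^*\|\le1/L\}$.
- (iv) $\Pr(|X_1-\eta^{*\top}\tilde X|\le t)\le Lt$ for all $t>0$.

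**Condition 2.** For all $t,z$, we have $\pi(t,z,\cdot)\in\mathcal H(\alpha,L)$, $\mu_Y(t,z,\cdot)\in\mathcal H(\beta,L)$ and $\mu_A(t,z,\cdot)\in\mathcal H(\alpha\vee\beta,L)$ on $\mathcal X$.

For $\gamma=1$, Condition 1 corresponds to Zhao and Cui's Condition 1. We make explicit two properties that their proof uses: a bounded score, and a well-separated maximum with nonsingular Hessian.

Condition 2 replaces their nuisance rate condition. The optimal $L_2$ rate over $\mathcal H(a,L)$ is $n^{-a/(2a+p)}$ (Stone, 1982). Their condition can therefore be guaranteed only if $\alpha\wedge\beta>p/2$, and its product version only if $\sqrt{\alpha\beta}>p/2$.

Let $\mathcal P$ be the set of laws of $O$ satisfying Assumption 1 and Conditions 1 and 2. Define

$$r_n=n^{-\kappa},\qquad \frac1\kappa=\max\left\{2+\frac1\gamma,\ \frac p{2s},\ \frac1\gamma+\frac{p-1}{2s}\right\}.$$

Take $k_0\ge\alpha\vee\beta$ and $J\ge(16p+2s)/\min(\alpha,\beta,1)$. Let $K$ be the constant chosen in Section B, and let $j_n$ be the largest $j$ with $h_j\ge r_n^{1/\gamma}$. Constants $c,C>0$ depend only on $p,\alpha,\beta,\gamma,L,k_0,J,K$.

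**Proposition 1.** *Let $P\in\mathcal P$, $\eta\in\mathbb H$ and $n^{-1/2}\le h\le1$. Suppose that $S=S(\eta,h)$ has probability at most $2pLh$. For every fixed $\varphi$ with $|\varphi|\le I_S$,*

$$\|\hat\Psi_S(\varphi)-\Psi(\varphi)\|_4\le Ch\left\{(nh)^{-1/2}+n^{-2s/p}+(nh)^{-2s/(p-1)}\right\}.$$

The last term is the bias from matching about $nh$ subjects along a set that is effectively $(p-1)$-dimensional. Balancing the terms in braces against $h^\gamma$ leads to our main result.

**Theorem 1.** *For all $\alpha,\beta>0$ and $\gamma\ge1$,*

$$\text{(i)}\ \ \sup_{P\in\mathcal P}E\|\hat\eta-\eta^*\|^2\le Cr_n^2,\qquad\text{(ii)}\ \ \sup_{P\in\mathcal P}E\{M(\eta^*)-M(\hat\eta)\}\le Cr_n^2.$$

**Theorem 2.** *Let $L$ exceed a constant depending on $p,\alpha,\beta,\gamma$. Put*

$$\underline r_n=\max\{n^{-\gamma/(2\gamma+1)},\ r_n(\log n)^{-24s-11}\}.$$

*For all large $n$, every possibly randomized estimator $\tilde\eta\in\mathbb H$ satisfies*

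$$\sup_{P\in\mathcal P}\Pr\left\{\|\tilde\eta-\eta^*\|\ge c\,\underline r_n\ \text{ and }\ M(\eta^*)-M(\tilde\eta)\ge c\,\underline r_n^2\right\}\ge\frac14.$$

*This remains true among laws with $A=TZ$, no unmeasured confounding and a bounded covariate density.*

Together, the theorems show that the oracle rate is attainable over $\mathcal P$ if and only if

$$s\ge\max\left\{\frac{p\gamma}{4\gamma+2},\ \frac{p-1}4\right\}.$$

This threshold is below $p/4$ for every $\gamma$.

To estimate the optimal value, compute $\hat\eta$ from $n_0=\lfloor n/\log n\rfloor$ observations. From the remaining observations, independently draw $n$ ordered subsamples, each of $n_0$ distinct subjects and each with fresh roles. Let $\hat V$ be the average of $\hat\Psi_{\mathcal X}(d(\cdot;\hat\eta))$ over these subsamples.

**Theorem 3.** *(i) If $s>p/4$, then for each $P\in\mathcal P$,*

$$\sqrt n\{\hat V-M(\eta^*)\}\to\mathcal N\big(0,\operatorname{Var}\{\Delta(O)d(X;\eta^*)\}\big)$$

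*in distribution. (ii) If $s<p/4$ and $L$ is large, no estimator of $M(\eta^*)$ is uniformly $\sqrt n$-consistent over $\mathcal P$.*

The variance is the one in Zhao and Cui's Theorem 6. The following table compares its three conclusions with ours for $\gamma=1$ and $\alpha=\beta=s$. Below each threshold in the last column, no estimator achieves the conclusion uniformly.

| Conclusion | Zhao and Cui | This article |
|---|---|---|
| Coefficient error $O_p(n^{-1/3})$ | $s>p/2$ | $s\ge\max\{p/6,(p-1)/4\}$ |
| Regret $o_p(n^{-1/2})$ | $s>p/2$ | $s>\max\{p/8,(p-1)/6\}$ |
| $\sqrt n$-normal value estimate | $s>p/2$ | $s>p/4$ |

*Remark 1.* For $\gamma=1$, only upper and lower bounds on $\alpha,\beta$ are needed. Continue the grid search until $h_j\le n^{-1/2}$ and report the last center. The steps after $j_n$ move it by at most $2h_{j_n}\le4r_n$, so Part 1 of Section B gives the bounds of Theorem 1.

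## 6 Extension to panel data

Suppose that we observe $(X,Z,A_0,Y_0,A_1,Y_1)$, with $A_t=A_t(Z)$ and $Y_t=Y_t(A_t)$, and that Assumption 1(iv)–(vi) holds. Draw an independent fair coin $T$ for each subject, and set $A=T(A_1-A_0)$ and $Y=T(Y_1-Y_0)$.

Let $\mathcal P_{\rm panel}$ consist of the laws for which these transformed data satisfy Conditions 1 and 2. Smoothness is thus required only of the instrument propensity and the mean trends. By Zhao and Cui's Theorem 7, $\tau$ is the ratio of the instrument contrasts of the outcome trend and the treatment trend. This ratio is $\delta_Y/\delta_A$ for the transformed data.

**Theorem 4.** *Theorems 1–3 hold for $\mathcal P_{\rm panel}$. The lower bounds apply to all estimators based on the full panel.*

## 7 Discussion

We have determined the minimax exponent for all $\alpha,\beta,\gamma$, and the exact order whenever the oracle rate is attainable. In the other two regimes, a power of $\log n$ separates our bounds, and we have not closed this gap.

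Our comparison with Zhao and Cui concerns Hölder models and uniform guarantees. Their rate condition can also hold under other structures, such as sparsity, which we do not cover. Our estimator is designed to establish attainability. Its constants are large, and we make no claim about its performance in moderate samples. Adaptation to unknown $\gamma$ is left open.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Bonvini, M., Kennedy, E. H. and Keele, L. J. (2023). Minimax optimal subgroup identification. arXiv:2306.17464.

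Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Cheng, Y. and Yang, S. (2024). Inference for optimal linear treatment regimes in personalized decision-making. arXiv:2405.16161.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

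Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Kundu, R., Flory, J., Hennessy, S. and Ertefaie, A. (2026). Optimal treatment policy estimation for recurrent events with a competing terminal event: an instrumented difference-in-differences approach. arXiv:2606.04134.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

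Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. *Biometrics* 77.

Ye, T., Ertefaie, A., Flory, J., Hennessy, S. and Small, D. S. (2023). Instrumented difference-in-differences. *Biometrics* 79.

Zhao, P. and Cui, Y. (2023). A semiparametric instrumented difference-in-differences approach to policy learning. arXiv:2310.09545.

---

# SUPPLEMENTARY MATERIAL

Throughout, we may assume that $n$ is large.

## A Proof of Proposition 1

Let $e_i=\|\hat\nu(X_i)-\nu(X_i)\|$. For a target $i$, let $\ell_i\le1$ be half the diameter of its assigned block, with $\ell_i=1$ if it has none. Let $w_{ij}$ be the weight it places on donor $j$, and put $\Lambda_j=\sum_i|w_{ij}|$. The number $n_S$ of retained observations is binomial, so $\|n_S\|_4\le Cnh$.

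**PART 1.** We show that

$$\Big\|\sum_ie_i^{J+1}\Big\|_4\le Cn^{1/4}. \tag{3}$$

Call a pilot cube heavy if its probability is at least $n^{-7/8}$. By positivity and the Chernoff and Hoeffding inequalities, the following holds outside an event of probability at most $C\exp(-cn^{1/16})$. Every heavy cube has at least $cn^{1/8}$ pilot observations for each $(t,z)$, and all its sample frequencies and means are within $n^{-1/32}$ of their population versions.

The approximation error is at most $Cn^{-\min(\alpha,\beta,1)/(8p)}$. Hence $e_i^{J+1}\le C/n$ on heavy cubes, by the choice of $J$. The other cubes have total probability at most $Cn^{-3/4}$, and $e_i\le C$ always. The binomial moment bound gives (3).

**PART 2.** Put $\rho_1=\min(2s/p,3/4)$ and $\rho_2=\min(2s/(p-1),3/4)$. We show that

$$\Big\|\Big(\sum_j\Lambda_j^2\Big)^{1/2}\Big\|_4\le C\sqrt{nh},\qquad \Big\|\sum_i\ell_i^{2s}\Big\|_4\le Cnh\{n^{-\rho_1}+(nh)^{-\rho_2}\}. \tag{4}$$

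Condition on all covariates, which fixes the blocks. Pool memberships are independent across observations. Each observation belongs to any given pool with probability at least $c_0=1/\{L(2J+1)\}$.

**Step 2.1.** Let $U_B$ be the number of members of a block $B$ that $B$ does not serve. Represent each member by its vector of $q$ monomials. Among these vectors, choose a basis of their span with maximal volume. By Cramer's rule, every vector in the block is a combination of this basis with coefficients in $[-1,1]$.

Remove the basis and repeat. This divides $B$ into layers of at most $q$ members, and each layer supplies weights satisfying (1) for every member of a later layer.

A layer lies entirely in a given pool with probability at least $c_0^q$, independently across layers. If every pool contains one of the first $t$ layers, or if there are fewer than $t$ layers, then $U_B\le qt$. Therefore

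$$\Pr(U_B>qt)\le5J(1-c_0^q)^t,\qquad \|U_B\|_4\le C.$$

Let $N_B$ be the number of targets assigned to $B$. Such a target is not served by the block containing it at the preceding level, and $N_B=0$ at level zero. Thus $\|N_B\|_4\le C$. The bound on $U_B$ for the top block also controls the number of unassigned targets.

**Step 2.2.** Level $k$ has at most $b_k=2n_S2^{-k}$ blocks. The targets assigned to $B$ place total absolute weight at most $5JqN_B$ on its donors. Blocks at one level are disjoint, so

$$\Big(\sum_j\Lambda_j^2\Big)^{1/2}\le C\sum_k\Big(\sum_{B\text{ at level }k}N_B^2\Big)^{1/2}.$$

The conditional $L_4$ norm of the right side is at most $C\sum_k\sqrt{b_k}\le C\sqrt{n_S}$. Integrating over the covariates gives the first bound in (4).

**Step 2.3.** For $\lambda\in\{1,1/2,\dots\}$, the slab meets at most $C(h\lambda^{-p}+\lambda^{1-p})$ dyadic cubes of side $2\lambda$. A block with half-diameter $\ell_B>\lambda$ contains two consecutive observations in different such cubes. By the ordering, the number of these blocks at any one level is at most the number of occupied cubes. Since $\ell_B^{2s}\le C\sum_{\lambda<\ell_B}\lambda^{2s}$,

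$$\sum_{B\text{ at level }k}\ell_B^{2s}\le C\sum_\lambda\lambda^{2s}\{\min(b_k,h\lambda^{-p})+\min(b_k,\lambda^{1-p})\}\le C\{b_k^{1-\rho_1}h^{\rho_1}+b_k^{1-\rho_2}\}.$$

For the last step, bound $\lambda^{2s}$ by $\lambda^{p\rho_1}$ in the first sum and by $\lambda^{(p-1)\rho_2}$ in the second. Then split each geometric sum where the two arguments of its minimum are equal.

Now use $\|N_B\|_4\le C$ and sum over $k$. Adding the unassigned targets and integrating over the covariates gives the second bound in (4).

**PART 3.** Let $\mathcal G$ be generated by the pilot sample, all covariates and roles, and the values of $(T,Z)$ for roles greater than $J$. We show that

$$|E[\hat\Delta_i\mid\mathcal G]-\tau(X_i)|\le C(\ell_i^{2s}+e_i^{J+1}). \tag{5}$$

The weights are $\mathcal G$-measurable. Given $\mathcal G$, the observations are independent, and hence so are $O_i,\xi_{i1},\dots,\xi_{iJ}$.

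Write $\nu=\nu(X_i)$ and $\bar\xi_{il}=E[\xi_{il}\mid\mathcal G]$. By (1) and Taylor's theorem at $X_i$, the $\pi$, $\mu_Y$ and $\mu_A$ coordinates of $\bar\xi_{il}-\nu$ are, respectively,

$$O(\ell_i^\alpha),\qquad O(\ell_i^\beta),\qquad O(\ell_i^{\alpha\vee\beta}). \tag{6}$$

Let $\bar\Delta_i(\nu')=E[\Delta(O_i;\nu')\mid X_i]$. For $\nu'$ near $\nu$, with $\tau'=\delta_Y'/\delta_A'$, direct calculation gives

$$\bar\Delta_i(\nu')-\tau=(\tau'-\tau)\Big(1-\frac{\delta_A}{\delta_A'}\Big)+\sum_{t,z}\frac{(2t-1)(2z-1)}{\delta_A'}\Big(\frac\pi{\pi'}-1\Big)\{\mu_Y-\mu_Y'-\tau'(\mu_A-\mu_A')\}.$$

Hence $\nabla\bar\Delta_i(\nu)=0$. Moreover, every derivative at $\nu$ that involves only $\pi$ coordinates, or only $\mu_Y$ coordinates, vanishes.

Let $\mathcal T_i$ be the degree-$J$ Taylor polynomial of $\bar\Delta_i$ at $\hat\nu(X_i)$, and let $\bar\Pi_i$ be its polar form. Conditional independence gives $E[\hat\Delta_i\mid\mathcal G]=\bar\Pi_i(\bar\xi_{i1},\dots,\bar\xi_{iJ})$. The polar form is unique, so we may expand it about $\nu$:

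$$E[\hat\Delta_i\mid\mathcal G]=\sum_I\frac{(J-|I|)!}{J!}\nabla^{|I|}\mathcal T_i(\nu)[\bar\xi_{il}-\nu:l\in I].$$

We have $\nabla^j\mathcal T_i(\nu)=\nabla^j\bar\Delta_i(\nu)+O(e_i^{J+1-j})$. Since $(J+1)(\alpha\wedge\beta)\ge2s$, replacing $\mathcal T_i$ by $\bar\Delta_i$ costs at most

$$C\sum_{j\le J}e_i^{J+1-j}\ell_i^{j(\alpha\wedge\beta)}\le C(e_i^{J+1}+\ell_i^{2s}).$$

After this replacement, the term $I=\emptyset$ is $\tau(X_i)$. Every other nonzero monomial contains either a $\pi$ factor and a $\mu_Y$ factor, or a $\mu_A$ factor and another factor. By (6), it is $O(\ell_i^{\alpha+\beta})$. This proves (5).

**PART 4.** With sums running over targets, write

$$\frac{n_1}{2J+1}\{\hat\Psi_S(\varphi)-\Psi(\varphi)\}=(I)+(II)+(III),$$

where

$$\begin{aligned}(I)&=\sum_i\varphi(X_i)\{\hat\Delta_i-E[\hat\Delta_i\mid\mathcal G]\},\\ (II)&=\sum_i\varphi(X_i)\{E[\hat\Delta_i\mid\mathcal G]-\tau(X_i)\},\\ (III)&=\sum_i\varphi(X_i)\tau(X_i)-\frac{n_1}{2J+1}\Psi(\varphi).\end{aligned}$$

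The function (2) is bounded and Lipschitz in the $\xi_l$ on their bounded range. Given $\mathcal G$, changing a target changes $(I)$ by at most $C$, and changing donor $j$ changes it by at most $C\Lambda_j$. McDiarmid's inequality gives

$$E[(I)^4\mid\mathcal G]\le C\Big(n_S+\sum_j\Lambda_j^2\Big)^2,$$

so $\|(I)\|_4\le C\sqrt{nh}$ by (4). Next, (3)–(5) give

$$\|(II)\|_4\le Cnh\{n^{-\rho_1}+(nh)^{-\rho_2}\}+Cn^{1/4}. \tag{7}$$

Finally, $(III)$ is a centered sum of $n_1$ independent bounded variables with total variance at most $Cnh$. Thus $\|(III)\|_4\le C\sqrt{nh}$.

We have $n^{1/4}\le\sqrt{nh}$, and a term of (7) with $\rho_1=3/4$ or $\rho_2=3/4$ is also at most $C\sqrt{nh}$. The proposition follows. ∎

## B Proof of Theorem 1

Condition 1 implies that $M$ is bounded, that $\nabla M(\eta^*)=0$, and that $\nabla M$ is Lipschitz near $\eta^*$. Hence

$$M(\eta^*)-M(\eta)\le C_1\|\eta-\eta^*\|^2\quad\text{on }\mathbb H,$$

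with $C_1$ depending only on $p$ and $L$. It therefore suffices to prove (i). Choose an integer $K\ge\gamma+1$ with $K^2\ge8LC_1$.

**PART 1.** We control the grid search. Consider the pairs $\eta',\eta\in\mathcal L_j$ with $\|\eta'-\eta^*\|\le h_j$ and $\|\eta-\eta'\|\le h_j$. These pairs are deterministic, and there are at most $C$ of them. For each pair,

$$|d(\cdot;\eta)-d(\cdot;\eta')|\le I_{S(\eta',h_j)},\qquad S(\eta',h_j)\subset S(\eta^*,2h_j).$$

By the margin condition, Proposition 1 applies for $j\le j_n$. Let $E_j$ be the largest absolute error, over these pairs, in estimating $M(\eta)-M(\eta')$. Since $h_j\ge r_n^{1/\gamma}$, the definition of $\kappa$ shows that each term in braces in Proposition 1 is at most $r_n$. Thus

$$\|E_j\|_4\le Ch_jr_n. \tag{8}$$

Suppose that $\eta^*\in\mathbb H_j$, as is true for $j=0$. Some point of $\mathcal L_j\cap\mathbb H_j$ lies within $h_j/K$ of $\eta^*$, so

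$$\|\eta^{(j+1)}-\eta^*\|^2\le L\{M(\eta^*)-M(\eta^{(j+1)})\}\le h_j^2/8+2LE_j.$$

Consequently $\eta^*\in\mathbb H_{j+1}$ unless $E_j>h_j^2/(16L)$. By (8), this event has probability at most $C(r_n/h_j)^4$.

If $j$ is the first index with $\eta^*\notin\mathbb H_{j+1}$, then $\|\hat\eta-\eta^*\|\le h_j+\sum_{i\ge j}h_i=3h_j$. The total contribution of these events to the squared risk is at most

$$C\sum_{j<j_n}r_n^4/h_j^2\le Cr_n^{4-2/\gamma}\le Cr_n^2.$$

**PART 2.** Suppose that $\eta^*\in\mathbb H_{j_n}$, and put $h=h_{j_n}\le2r_n^{1/\gamma}$. The final grid has between $K+1$ and $2K+1$ equally spaced points in each direction. Interpolation on it reproduces polynomials of degree at most $K$. By rescaling, it maps data bounded by $t$ to a polynomial whose gradient is bounded by $Ct/h$ on the box.

On this box, $M$ differs from its Taylor polynomial at $\eta^*$ by $O(h^{\gamma+1})$, and their gradients differ by $O(h^\gamma)$. Hence

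$$G_n:=\sup_{\mathbb H_{j_n}}\|\nabla\hat Q-\nabla M\|\le C(h^\gamma+E_{j_n}/h).$$

Since $\hat Q(\hat\eta)\ge\hat Q(\eta^*)$,

$$\|\hat\eta-\eta^*\|^2/L\le M(\eta^*)-M(\hat\eta)\le pG_n\|\hat\eta-\eta^*\|.$$

Thus $\|\hat\eta-\eta^*\|\le pLG_n$, and (8) completes the proof. ∎

## C Proof of Theorem 2

By Condition 1(ii), it suffices to bound the coefficient error. We repeatedly use an elementary fact: if the derivatives of each order $k\le\lceil a\rceil$ of a function are bounded by $t\Omega^k$, with $\Omega\ge1$, then the function belongs to $\mathcal H(a,Ct\Omega^a)$.

**PART 1.** We define a family of laws. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-1/2]$ and to zero on $[0,\infty)$. Put $\mathcal X_0=\mathcal X\cap\{x_2\le-1/2\}$.

Give $X$ the density $(I_{\mathcal X_0}+f_1)/c_f$, where $0\le f_1\le3$ is supported in $\mathcal X\cap\{x_2\ge1/2\}$ and $c_f$ is the normalizing constant. This density is uniformly bounded, so the margin condition holds.

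Let $u,v$ vanish for $x_2\le0$, with $|u|\le1/2$ and $|v|\le1/4$. Set $\pi(1,1,\cdot)=(1+u)/2$, and set the other three probabilities to $(1-u)/6$. Let $A_t(z)=tz$. Given $X$, let $Y_0(a)=Y_1(a)\in\{-1,1\}$, $a=0,1$, be jointly independent of $(T,Z)$, with means

$$\mu_1=\frac{x_1\chi(x_2)}4+\frac v{1+u},\qquad\mu_0=\frac v{1-u}.$$

Assumption 1 and Condition 1(i) hold, with $\delta_A=1$. We have $c_fM=M_0+M_1$, where

$$M_0(\eta)=\frac14\int_{\mathcal X_0}x_1d(x;\eta)\,dx,\qquad M_1(\eta)=\int G(x)d(x;\eta)\,dx,\qquad G=-\frac{2f_1uv}{1-u^2}.$$

Write $x_{-1}=(x_2,\dots,x_p)$. Integration over $x_1$ gives

$$M_0(0)-M_0(\eta)=\frac18\int_{x_2\le-1/2}\min\{1,(\eta^\top\tilde x)^2\}\,dx_{-1}.$$

This is at least $c\|\eta\|^2$ on $\mathbb H$. For $\|\eta\|\le1/p$, it equals $\eta^\top\Sigma\eta/2$ with $\Sigma$ positive definite.

Suppose that $M_1\in\mathcal H(\gamma+1,\epsilon)$ on $\mathbb H$, with $\epsilon$ small. Then $M$ is strongly concave on $\{\|\eta\|\le1/p\}$, and every $\eta$ with $\|\eta\|\ge1/(2p)$ is worse than $0$ by a constant. Hence Condition 1(ii) and (iii) hold for large $L$. The equation $\Sigma\eta^*=\nabla M_1(\eta^*)$ then gives

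$$\|\eta^*-\Sigma^{-1}\nabla M_1(0)\|\le C\epsilon\|\nabla M_1(0)\|. \tag{9}$$

In both constructions below, $G$ is smooth on $\mathbb R^p$ and supported in $\mathcal X$. For a multi-index $\mathbf k$ of order $j\ge1$,

$$\partial^{\mathbf k}M_1(\eta)=-\int\tilde x^{\mathbf k}\,(\partial_{x_1}^{j-1}G)(\eta^\top\tilde x,x_{-1})\,dx_{-1}. \tag{10}$$

Fix nonzero functions $\phi,\psi_0,b:\mathbb R\to[0,1]$ with $k$th derivatives bounded by $C^{k+1}(k!)^2$ for all $k$. Bumps built from $e^{-1/t}$ have this property. Choose them so that:

- $\phi$ is supported in $[-1,1]$, and $\phi(0)=1$;
- $\psi_0$ is supported in $[1/2,1]$;
- $b$ is 1-periodic and supported in $[1/4,3/4]+\mathbb Z$.

Let $\bar b>0$ be the mean of $b$, and put $\psi(x)=\prod_{j\ge2}\psi_0(x_j)$.

**PART 2.** We prove the oracle bound. Take $h=n^{-1/(2\gamma+1)}$ and

$$f_1=\phi(x_1/h)\psi(x),\qquad u=\chi(-x_2)/2,\qquad v=\pm\epsilon h^\gamma\chi(-x_2).$$

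Condition 2 holds, and $G=\mp\frac43\epsilon h^\gamma f_1$. By (10), $M_1\in\mathcal H(\gamma+1,C\epsilon)$. The two values of $\nabla M_1(0)$ are opposite vectors with norm of order $\epsilon h^\gamma$.

For a small fixed $\epsilon$, (9) separates the two maximizers by $ch^\gamma$. The Kullback–Leibler divergence between the two samples is at most $Cnh\,\epsilon^2h^{2\gamma}=C\epsilon^2$. Pinsker's inequality and the two-point testing bound give the claim for $n^{-\gamma/(2\gamma+1)}$.

**PART 3.** It remains to treat $\kappa<\gamma/(2\gamma+1)$. Put $h=r_n^{1/\gamma}$ and $\ell=r_n^{1/(2s)}$. Then

$$\ell^{2s}\le h^\gamma,\qquad\min(h,\ell)\,\ell^{p-1}=1/n. \tag{11}$$

Let $m=\lceil\log n\rceil$, $N=m^3$ and $\omega=N^3/\ell$. Introduce the sheared coordinates

$$y_1=(x_1+Nx_2)/\ell,\qquad y_j=N^2x_j/\ell\quad(j\ge2).$$

A *cell* is a unit lattice cube in these coordinates. Give each cell $Q$ an independent uniform phase $\zeta_Q\in[0,2\pi)$, and put $\vartheta=\omega x_2+\zeta_Q$ on $Q$.

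Let $\tilde b:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to one on the support of $b$ and to zero near the integers. Define

$$f_0=\phi(x_1/h)\psi(x)\prod_{j=1}^pb(y_j),\qquad\Xi=\chi(-x_2)\prod_{j=1}^p\tilde b(y_j),\qquad g(\vartheta)=\cosh(1/m)-\cos\vartheta.$$

With $\epsilon_u=N^{-2}(N\omega)^{-\alpha}$ and $\epsilon_v=N^{-2}(N\omega)^{-\beta}$, the two priors are given by

$$f_1=f_0\,g(\vartheta),\qquad u=\frac{\epsilon_u\Xi}{g(\vartheta)},\qquad v=\mp\frac{\epsilon_v\Xi\cos(m\vartheta)}{g(\vartheta)}.$$

All bounds below are uniform in the phases.

**Step 3.1. Nuisance smoothness.** Since $1/(2m^2)\le g\le3$, the derivatives of fixed order $k$ of $u$ are bounded by $C\epsilon_uN(N\omega)^k$. Those of $v/(1\pm u)$ are bounded by $C\epsilon_vN(N\omega)^k$. Hence Condition 2 holds.

On the support of $f_0$ we have $\Xi=1$, so

$$G=\pm f_0F(\vartheta),\qquad F(\vartheta)=\frac{2\epsilon_u\epsilon_v\,g(\vartheta)\cos(m\vartheta)}{g(\vartheta)^2-\epsilon_u^2}.$$

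The Poisson kernel identity

$$\frac{\sinh t}{\cosh t-\cos\vartheta}=\sum_{k\in\mathbb Z}e^{-|k|t}e^{ik\vartheta}$$

shows that $\cos(m\vartheta)/g(\vartheta)$ has mean $e^{-1}/\sinh(1/m)\asymp m$. The term $\epsilon_u^2$ in the denominator changes this mean by $O(\epsilon_u^2m^6)=o(1)$. Therefore the mean $a_n$ of $F$ satisfies

$$a_n\asymp m\epsilon_u\epsilon_v=\ell^{2s}m^{-24s-11},\qquad\sup|F|\le Cma_n. \tag{12}$$

**Step 3.2. An averaging bound.** Call a quantity *negligible* if it is $O(n^{-t})$ for every $t$. Say that a function $U$ on $\mathbb R$ has *scale* $\Omega$ if $|U^{(k)}|\le C^{k+1}\Omega^k(k!)^2$ for all $k$. By Leibniz's rule, this property is preserved under products with boundedly many factors.

Let $U$ have scale $\Omega$ and support in $[-1,1]$. Let $V$ be bounded by $C$, with period $1$ or $2\pi$ and mean $\bar V$. If $\omega'\ge N\Omega/2$, then $m$ integrations by parts against mean-zero periodic antiderivatives give

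$$\left|\int U(t)\{V(\omega't+t_0)-\bar V\}\,dt\right|\le C(Cm^2/N)^m=C(C/m)^m. \tag{13}$$

This is negligible. It remains so after summation over the polynomially many cells that meet $\mathcal X$.

**Step 3.3. Smoothness of the value function.** We claim that, on $\mathbb H$,

$$|\partial^{\mathbf k}M_1|\le Cma_nh^{1-j},\qquad 0\le j=|\mathbf k|\le\lceil\gamma\rceil+1. \tag{14}$$

The case $j=0$ follows from (12) and the support of $f_0$. For $j\ge1$, note that $\vartheta$ does not depend on $x_1$ within a cell, and that $f_0$ vanishes near cell boundaries. The derivatives in (10) therefore act only on $\phi(x_1/h)b(y_1)$. If $h\le\ell$, (14) is immediate.

Suppose that $\ell<h$. The term with all derivatives on $\phi$ obeys (14). Each other term is at most a power of $n$ times the integral of

$$\tilde x^{\mathbf k}\,\phi^{(j-1-i)}(x_1/h)\,\psi(x)\,b^{(i)}(y_1)\prod_{k\ge2}b(y_k)\,F(\vartheta),\qquad i\ge1,$$

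over the hyperplane $x_1=\eta^\top\tilde x$. Fix $x_3,\dots,x_p$ and apply (13) three times in $x_2$.

1. On each cell, the factor multiplying $F(\vartheta)$, extended by zero, has scale $N^2/\ell$. Replace $F(\vartheta)$, which has frequency $N^3/\ell$, by $a_n$, and sum over cells.
2. The factor multiplying $b(y_2)$ now has scale $N/\ell$. Replace $b(y_2)$, which has frequency $N^2/\ell$, by $\bar b$.
3. The factor multiplying $b^{(i)}(y_1)$ now has scale $1/\ell$. Replace $b^{(i)}(y_1)$, which has frequency $(N+\eta_2)/\ell$, by its mean, which is zero.

These terms are thus negligible, proving (14). By (11) and (12), $M_1\in\mathcal H(\gamma+1,o(1))$. Every law in either prior therefore belongs to $\mathcal P$.

At $\eta=0$, the factor $\phi(x_1/h)$ is constant on the hyperplane, so the same replacements with $i=0$ apply for any $h$. Applying (13) also in $x_3,\dots,x_p$ gives

$$\nabla M_1(0)=\mp a_n\bar b^{\,p}\int\tilde x\,\psi(x)\,dx_{-1}+o(a_n).$$

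The first coordinate of the integral is positive. By (9), there is a fixed vector $\eta_\circ\ne0$ such that

$$\eta^*=\mp a_n\eta_\circ+o(a_n). \tag{15}$$

**Step 3.4. Indistinguishability.** By (13), $\int f_0\cos\vartheta\,dx$ is negligible. Hence $c_f^{-n}$ equals a quantity free of the phases and the sign, multiplied by $1+o(1)$.

For $x_2\le0$, the unnormalized density of an observation depends on neither the phases nor the sign. For $x_2>0$ and outcome $y\in\{-1,1\}$, it is

$$\begin{cases}f_0\{g(\vartheta)+\epsilon_u\mp y\epsilon_v\cos(m\vartheta)\}/4,&(t,z)=(1,1),\\ f_0\{g(\vartheta)-\epsilon_u\mp y\epsilon_v\cos(m\vartheta)\}/12,&\text{otherwise}.\end{cases} \tag{16}$$

Expand a product of at most $m$ such expressions from one cell $Q$. A term that depends on the sign has an odd number of factors $\cos(m\vartheta)$. As a function of $\zeta_Q$, their product contains only frequencies that are odd multiples of $m$. The remaining factors contain only frequencies of absolute value at most $m-1$. The term therefore has mean zero.

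The phases are independent. Consequently, the two mixture densities of the sample agree up to a factor $1+o(1)$ on the event that no cell contains more than $m$ observations with $x_2>0$.

By (11), the probability $p_Q$ of $Q\cap\{x_2>0\}$ satisfies

$$p_Q\le C\min(h,\ell)(\ell/N^2)^{p-1}\le C/(nN^2).$$

The complementary event thus has probability at most

$$\sum_Q(np_Q)^{m+1}\le n(C/N^2)^m\to0.$$

The total variation distance between the mixtures tends to zero. By (15), every estimator has error at least $ca_n$ with probability at least $1/2-o(1)$ under some law in $\mathcal P$. Since $a_n\asymp r_n(\log n)^{-24s-11}$, the proof is complete. ∎

## D Proof of Theorem 3

**PART 1.** Let $s>p/4$, so that $\rho_1>1/2$. Fix $\varphi$ with $|\varphi|\le1$, and use Section A with sample size $n_0$, $h=1$ and $S=\mathcal X$. All bounds below are uniform in $\varphi$.

Write $\bar\xi_i=(\bar\xi_{i1},\dots,\bar\xi_{iJ})$, and let $c_{il}$ be the gradient of $\bar\Pi_i$ in its $l$th argument at $\bar\xi_i$. Decompose $\hat\Delta_i=\Delta(O_i)+R_i+\Gamma_i$, where

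$$R_i=\{\Pi(O_i,\hat\nu(X_i);\bar\xi_i)-\Delta(O_i)\}+\sum_lc_{il}^\top(\xi_{il}-\bar\xi_{il}).$$

Put $R=\sum_i\varphi(X_i)R_i$ and $\Gamma=\sum_i\varphi(X_i)\Gamma_i$. Because $\Pi$ is affine in each $\xi_l$, we have $E[\Gamma\mid\mathcal G,O_j]=0$ for every $j$. Thus $\Gamma$ is the residual of $(I)$ after its conditional projection onto sums of functions of single observations. In particular, $E\Gamma^2\le Cn_0$.

Let $\epsilon_i=e_i+\ell_i^{\alpha\wedge\beta}$. Both $c_{il}$ and the expression in braces vanish when $\hat\nu(X_i)$ and all $\bar\xi_{il}$ equal $\nu(X_i)$. Both are therefore $O(\epsilon_i)$, and

$$\operatorname{Var}(R\mid\mathcal G)\le C\sum_i\epsilon_i^2+C\sum_j\Big(\sum_i\epsilon_i|w_{ij}|\Big)^2.$$

By (3), (4) and boundedness, $\delta^2:=n_0^{-1}E\sum_i\epsilon_i^2\to0$. At level $k$, the Cauchy–Schwarz inequality and $\|N_B\|_2\le C$ give

$$E\sum_B\Big(\sum_{i\text{ assigned to }B}\epsilon_i\Big)^2\le Cn_0\min(2^k\delta^2,2^{-k}).$$

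Summing square roots over levels, as in Step 2.2, gives $E\operatorname{Var}(R\mid\mathcal G)\le Cn_0\delta$. Also $E[R\mid\mathcal G]=(II)$. By (7), $|ER|\le Cn_0^{1-\rho_1}$ and $\operatorname{Var}R=o(n_0)$.

**PART 2.** Average $\hat\Psi_{\mathcal X}(\varphi)$ over all roles and all ordered subsamples from $n'=n-n_0$ observations. The result is a U-statistic of order $n_0$.

By Hoeffding's (1948) decomposition, the variance of such a statistic is at most $n_0/n'$ times that of its kernel. The factor improves to $(n_0/n')^2$ when the first-order projections vanish. Averaging over roles and orderings preserves this property and does not increase variance.

The contributions of $R/n_0$ and $\Gamma/n_0$ therefore have variance $o(1/n)$. Their means are $O(n_0^{-\rho_1})=o(n^{-1/2})$ and zero. The remaining term is exactly $P_{n'}\{\varphi(X)\Delta(O)\}$, where $P_{n'}$ is the empirical measure. Using $n$ random subsamples in place of all of them adds variance $O(1/(nn_0))$.

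Now condition on the separate sample used for $\hat\eta$, and take $\varphi=d(\cdot;\hat\eta)$. Since $s>p/4$ implies $\kappa\ge1/3$, Theorem 1 gives regret $O_p(n_0^{-2/3})=o_p(n^{-1/2})$. The margin condition gives $d(\cdot;\hat\eta)\to d(\cdot;\eta^*)$ in $L_2(P)$, in probability. By Chebyshev's inequality,

$$\hat V-M(\eta^*)=(P_{n'}-P)\{\Delta(O)d(X;\eta^*)\}+o_p(n^{-1/2}).$$

This proves (i).

**PART 3.** Let $s<p/4$. Repeat Part 3 of Section C with $h=1$ and $\ell=n^{-1/p}$, which satisfy (11). Applying (13) at each fixed $x_1$ gives $M_1(0)=\pm a_n\{c+o(1)\}$ with $c>0$. By (15),

$$c_fM(\eta^*)=M_0(0)+M_1(0)+O(a_n^2),$$

and $c_f$ varies only negligibly. The optimal values under the two priors are thus separated by order $a_n$, while the total variation distance tends to zero. Since $\sqrt n\,a_n\to\infty$, (ii) follows. ∎

## E Proof of Theorem 4

The upper bounds use Assumption 1 only through $\tau=\delta_Y/\delta_A$, and they use only the boundedness of $A$. They therefore apply to the transformed data.

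For the lower bounds, modify Part 1 of Section C as follows. Take $\Pr(Z=1\mid X)=(1+u)/2$, $A_t(z)=tz$ and $Y_0(a)=a\tau(X)$, and keep $Y_1(a)$ unchanged. The panel assumptions hold, and $M$ is unchanged.

Since $A_0=Y_0=0$ and $A_1=Z$, the full panel is equivalent to $(X,Z,Y_1)$. The divergence bound in Part 2 of Section C still holds. In Part 3, the two cases of (16) become $Z=1$ and $Z=0$, each with denominator $4$. The remaining steps are identical. ∎
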